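# CONSISTENCY OF HYBRID CLUSTERING: ANY GROWING NUMBER OF OPTIMAL CELLS ON THE LINE, WITH A COUNTEREXAMPLE AND A REPAIR IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wong's hybrid algorithm divides $N$ observations into $k$ cells by k-means and joins the cells by single linkage. Wong proved it set-consistent on the line for smooth positive densities when $k\to\infty$ and $k=o([N/\log N]^{1/3})$, and conjectured a similar result in the plane. Three results are proved here for continuous positive densities on a compact convex set.

On the line, with the optimal k-means partition, the algorithm is set-consistent whenever $k\to\infty$, all the way up to $k=N$. In every higher dimension it is inconsistent for a quadratic density on a narrow cone, even with the optimal partition, for all $k\to\infty$ with $k=o(N/\log N)$. A modified second stage is set-consistent in every dimension when $k=o(N/\log N)$, for any locally optimal partitions whose mean squared error tends to zero.

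KEY WORDS: Cluster tree; Hybrid clustering; K-means; Single linkage; Set-consistency; Erdős–Rényi law.

## 1. INTRODUCTION

Let $x_1,\ldots,x_N$ be independent observations from a density $f$. Throughout, $f$ is continuous and positive on a compact convex set $\Omega\subset R^p$ and vanishes elsewhere. The high density clusters of Hartigan (1975) are the components of the sets $\{f\ge\lambda\}$, $\lambda>0$. A hierarchical clustering $T_N$ of the sample *separates* $A$ and $B$ if it has two disjoint members containing, respectively, all observations in $A$ and all observations in $B$. It is *set-consistent* if it separates each pair of disjoint high density clusters with high probability, that is, with probability tending to one.

Single linkage is set-consistent only in one dimension (Hartigan 1981). Wong (1980, 1982) applied it to the cells of a k-means partition, using a density estimate formed from the cell counts and sums of squares. His theorem covers locally optimal partitions when $p=1$, $f$ has four bounded derivatives, $k\to\infty$ and $k=o([N/\log N]^{1/3})$. It rests on the uniform consistency of the density estimate; see also Wong (1984).

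Later work established consistency and rates in all dimensions for nearest neighbour and kernel methods (Chaudhuri et al. 2014; Eldridge, Belkin and Wang 2015; Wang, Lu and Rinaldo 2019). These results do not cover estimates formed on k-means cells. Lugosi and Nobel (1996) prove $L_1$ consistency of data-dependent histograms, which does not determine the tree. Wei and Chen (2021) and Qiao, Ju and Liu (2026) merge k-means cells by other scores, and prove convergence of those scores for given cells. I know of no published work that removes the growth restriction from Wong's theorem or decides his conjecture.

The algorithm and a modification are described in Section 2. Section 3 shows that on the line, with the optimal partition, $k\to\infty$ is the only condition needed. Optimality is a stronger requirement than Wong's local optimality, but on the line it is attained in $O(Nk)$ operations after sorting (Wu 1991). At $k=N$ the result is Hartigan's theorem for these densities. The density estimate is then inconsistent, so a different proof is required: any configuration that produces a low estimate inside a cluster is shown to recur, in a form producing a still lower estimate, in the valley between the clusters.

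Section 4 shows that the conjecture, read for convex supports, fails for every $p\ge2$. Section 5 proves consistency and a rate for the modified algorithm in every dimension.

The letters $c,C$ denote positive constants that do not depend on $N$. The modulus of continuity of $f$ on $\Omega$ is $\omega$.

## 2. THE HYBRID ALGORITHM AND A MODIFICATION

### 2.1 The K-means step

The sample is divided into $k$ nonempty cells, with sizes $n_j$, means $\bar x_j$ and within cell sums of squares $WSS_j$. Put $WSS=\sum_j WSS_j$. Three kinds of partition will be used.

- A partition is *locally optimal* if no transfer of one observation reduces $WSS$.
- It is *stable* if, in addition, replacing one of its means by an observation cannot reduce the sum of squared distances from the observations to their nearest centres. This is the swap move of Kanungo et al. (2004).
- It is *optimal* if it minimizes $WSS$. An optimal partition is stable.

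When $n_i\ge2$, transferring $x$ from cell $i$ to cell $j$ changes $WSS$ by
$$\frac{n_j}{n_j+1}|x-\bar x_j|^2-\frac{n_i}{n_i-1}|x-\bar x_i|^2 .$$
Hence a locally optimal partition has distinct means, and each observation is strictly nearest to its own mean. Let $V_j$ be the closed Voronoi region of $\bar x_j$ in $\Omega$, and put
$$R_j=\max_{y\in V_j}|y-\bar x_j|,\qquad R=\max_jR_j,\qquad d_j=\min_{i\ne j}|\bar x_i-\bar x_j| .$$

Write $n(G)$ for the number of observations in $G$, and $P(G)=\int_Gf$. By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1), with high probability
$$|n(G)-NP(G)|\le C\{(NP(G)\log N)^{1/2}+\log N\}\tag{2.1}$$
for all ellipsoids and parallelepipeds $G$.

For $y\in\Omega$ let $v(y,r)$ be the volume of $B(y,r)\cap\Omega$. Convexity gives
$$v(y,sr)\le s^pv(y,r)\qquad(s\ge1),\tag{2.2}$$
so $v(y,r)\ge cr^p$ for $r\le\operatorname{diam}\Omega$. Put $\gamma=C(\log N/N)^{1/p}$ with $C$ large. Then (2.1) implies
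$$\tfrac12Nf_-v(y,r)\le n(B(y,r))\le2Nf_+v(y,r)\qquad(y\in\Omega,\ r\ge\gamma),\tag{2.3}$$
where $f_-$ and $f_+$ are the extreme values of $f$ on $\Omega$.

The first lemma is a sample version of the exchange argument used for optimal quantizers by Gruber (2004) and Graf, Luschgy and Pagès (2012).

**Lemma 1:** Let $k\to\infty$ and $k=o(N/\log N)$. With high probability, every stable partition satisfies, for all $j$,
$$ck^{-1/p}\le R_j\le Ck^{-1/p},\qquad n_j\ge cN/k,\qquad d_j\le2R_j\le C_0d_j ,$$
where $C_0$ depends only on $p$ and $f_+/f_-$.

**Proof:** The midpoint between $\bar x_j$ and the nearest other mean lies in $V_j$, so $d_j\le2R_j$. Since the regions cover $\Omega$, we have $R\ge ck^{-1/p}$, and so $\gamma/R\to0$.

Suppose $R_i\ge8\gamma$, and take $y\in V_i$ at distance $R_i$ from $\bar x_i$. Deleting any mean $\bar x_j$ costs at most $n_jd_j^2$. Inserting a centre at an observation in $B(y,R_i/8)$ then saves at least $R_i^2/2$ for each observation in that ball. Stability and (2.3) give
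$$n_jd_j^2\ge\tfrac14Nf_-\,v(y,R_i/8)\,R_i^2 .\tag{2.4}$$

First take $R_i=R$. Since $n_j\le CN(R_j+\gamma)^p$, (2.4) yields $R_j\ge cR$ for all $j$. We may therefore take $i=j$. As $V_j\subset B(y,2R_j)$, we have $n_j\le2Nf_+16^pv(y,R_j/8)$, and (2.4) gives $2R_j\le C_0d_j$.

The means are thus $cR$ apart, whence $R\le Ck^{-1/p}$. Finally $n_j\ge n(B(\bar x_j,d_j/3))\ge cN/k$. ∎

Wong estimates the density at the midpoint $x_{ij}$ of $\bar x_i$ and $\bar x_j$ by
$$f_N(i,j)=\frac{(n_i+n_j)^{1+p/2}}{N(12\,WSS^*_{ij})^{p/2}},\qquad WSS^*_{ij}=WSS_i+WSS_j+\tfrac14(n_i+n_j)|\bar x_i-\bar x_j|^2 .\tag{2.5}$$
The choice of constant factor does not affect the tree.

Formula (2.5) infers volume from a sum of squares, so it depends on the shapes of the cells. The following estimate avoids this. Call cell $j$ *large* if $n_j\ge(N\log N/k)^{1/2}$. For a large cell with sample covariance matrix $\Sigma_j$, put
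$$G_j=\{y:(y-\bar x_j)'\Sigma_j^{-1}(y-\bar x_j)\le1\},\qquad \hat f_j=\frac{\#\{\text{members of cell }j\text{ in }G_j\}}{N\operatorname{vol}G_j}.\tag{2.6}$$
It requires neither a bandwidth nor knowledge of $\Omega$.

**Lemma 2:** Let $k=o(N/\log N)$. Suppose the partitions are locally optimal and $WSS/N\to0$ in probability. Then $R\to0$ in probability, and with high probability every large cell satisfies
$$|\hat f_j-f(\bar x_j)|\le\omega(R)+C(\log N/n_j)^{1/2}.$$

**Proof:** Applying (2.3) around a point at distance $R$ from the set of means gives $WSS\ge cNR^{p+2}$. So $R\to0$.

By John's theorem, the convex body $V_j$ lies in a parallelepiped $Q$ with $\operatorname{vol}Q\le C\operatorname{vol}V_j$. For large cells $n_j/\log N\to\infty$ uniformly, so (2.1) gives $N\operatorname{vol}Q\ge cn_j$.

Divide $Q$ into $K^p$ congruent parallelepipeds, with $K$ fixed. By (2.1), each piece inside $V_j$ holds $(1+o(1))Nf(\bar x_j)K^{-p}\operatorname{vol}Q$ observations. At most $CK^{p-1}$ pieces meet the boundary of $V_j$, and together they hold at most $CN\operatorname{vol}Q/K$ observations. Let $N$ and then $K$ tend to infinity. In coordinates making $Q$ the unit cube, the sample mean and covariance of the cell differ by $o(1)$ from those of the uniform distribution on $V_j$, uniformly in $j$. The latter covariance is bounded below in these coordinates, because the volume of $V_j$ is.

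A convex body whose uniform distribution has mean zero and identity covariance contains the centred ball of radius $\{(p+2)/p\}^{1/2}>1$, and lies in that of radius $\{p(p+2)\}^{1/2}$ (Kannan, Lovász and Simonovits 1995, Theorem 4.1). Consequently, for large $N$,
$$G_j\subset V_j,\qquad N\operatorname{vol}G_j\ge cN\operatorname{vol}V_j\ge cn_j .$$
The numerator of (2.6) is therefore $n(G_j)$, and $P(G_j)/\operatorname{vol}G_j$ is within $\omega(R)$ of $f(\bar x_j)$. Apply (2.1) to $G_j$. ∎

### 2.2 The Single linkage step

Certain pairs of cells are joined by edges, and each edge is given a level. The tree $T_N$ consists of the cells themselves and, for each $\lambda$, the components formed by the edges of level at least $\lambda$.

In *Wong's algorithm*, cells $i$ and $j$ are joined if $x_{ij}$ is closer to $\bar x_i$ and $\bar x_j$ than to any other mean. The level is $f_N(i,j)$. On the line this joins consecutive cells, and we regard the edge as located at $x_{ij}$.

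In the *modified algorithm*, (2.6) is computed for the large cells. Each remaining cell is then attached to the large cell with the nearest mean, without recomputing means or estimates. Let $r$ be the greatest distance from an observation to the mean of its large cell. Two large cells are joined if their means are within $3r$, and the level is $\min(\hat f_i,\hat f_j)$. For fixed $p$ this stage takes $O(N+k^2)$ operations.

## 3. CONSISTENCY OF HYBRID CLUSTERING IN ONE DIMENSION

**Theorem 1:** Let $f$ be continuous and positive on a compact interval. If $k_N\le N$ and $k_N\to\infty$, then Wong's algorithm, applied to an optimal partition with $k_N$ cells, is set-consistent.

The condition $k_N\to\infty$ cannot be dropped, since $k$ cells cannot separate pairwise more than $k$ disjoint clusters of positive length.

Take $\Omega=[0,1]$, and let $A,B$ be disjoint high density clusters. Some point $z$ between them has
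$$\alpha:=f(z)<\min_{A\cup B}f,$$
for otherwise one cluster would contain the other. A *valley edge* is an edge located strictly between $A$ and $B$. Let $\Lambda_N$ be the lowest level of an edge located in $A\cup B$, with $\Lambda_N=\infty$ if there is none. The cells whose regions meet $A$ are connected at level $\Lambda_N$, and so are those for $B$. It therefore suffices to show that, with high probability,
$$\text{some valley edge has level below }\Lambda_N.\tag{3.1}$$

### 3.1 Local pictures of the sample

Put $\ell=\log N$. The *picture at* $x$ is the measure
$$\mu_{N,x}=\ell^{-1}\sum_i\delta_{N(x_i-x)/\ell}.$$
In the rest of this section, lengths and masses are measured in these units unless otherwise stated. Suppose two adjacent cells have total mass $M$, and let $W^*$ be their pooled sum of squares (2.5), computed with these lengths and masses. Their level is exactly
$$\Phi=M^{3/2}/(12W^*)^{1/2}.$$

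A *window at* $x$ consists of $K$ consecutive bins of length $\delta$, starting at the origin of the picture at $x$ and lying within the support. If the bin masses are $q=(q_1,\ldots,q_K)$, its *cost at density* $a$ is
$$I_a(q)=\sum_i\delta H_a(q_i/\delta),\qquad H_a(u)=u\log(u/a)-u+a .$$
An empty stretch costs $a$ per unit length.

The next lemma is a form of the law of Erdős and Rényi (1970); see Deheuvels and Mason (1992) for functional versions. Exact counts are needed here, so a proof is included.

**Lemma 3:** Fix $K$, $\delta$ and $\eta>0$. With high probability:

(i) every window, at every $x$, has $I_{f(x)}\le1+\eta$;

(ii) every $q$ with nonnegative integer $\ell q_i$ and $I_\alpha(q)\le1-\eta$ occurs in a window at some $x$ with $|x-z|\le1/\ell$;

(iii) the two windows adjoining the ends of the support have $I_{f(x)}\le\eta$.

**Proof:** By Stirling's formula, a given window at $x$ has masses $q$ with probability $N^{-I_{f(x)}(q)+o(1)}$, uniformly in $x$ and in bounded $q$. The same holds if the sample size is Poisson with mean $N$. A bounded set contains only $O(\ell^K)$ possible vectors $q$.

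By Chernoff's bound, with high probability all bin masses are bounded, and every interval of original length $1/N$ holds $o(\ell)$ observations. Thus it suffices to prove (i), with $\eta/2$ in place of $\eta$, when $x$ is a multiple of $1/N$. A union bound does this.

For (ii), choose $cN/\ell^2$ disjoint windows within $1/\ell$ of $z$. In the Poisson model their contents are independent, so a given $q$ is missed with probability at most $\exp(-N^{\eta/2})$. Conditioning on the sample size being $N$ multiplies this by $O(N^{1/2})$. Now sum over $q$.

Part (iii) is the law of large numbers. ∎

On the line the minimum of $WSS$ is a convex, nonincreasing function of the number of cells (Aggarwal, Schieber and Tokuyama 1994; Grønlund et al. 2017). So there is a penalty $\tau=\tau_N\ge0$, depending on the sample, such that the optimal means minimize the *energy*
$$\int\operatorname{dist}(y,Z)^2\,d\mu_{N,x}(y)+\tau|Z|\tag{3.2}$$
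over all finite sets of centres $Z$. The means of any run of consecutive cells likewise minimize the energy of the mass in that run.

Consider a cell with mean $m$ and mass $M_0$. Inserting a centre at $m\pm u$, or deleting $m$, shows respectively that
$$\text{its mass at distance }\ge u\text{ on either side of }m\text{ is at most }\tau/u^2,\tag{3.3}$$
$$M_0(m-m')^2\ge\tau\quad\text{for every other mean }m'.\tag{3.4}$$

We shall also *contract* a cell by a factor $t<1$, sending $y$ to $m+t(y-m)$. That this preserves k-means optimality was observed by Kłopotek and Kłopotek (2017). We need a quantitative form. For any $Z$, the function $g(y)=\operatorname{dist}(y,Z)^2-(y-m)^2$ is a minimum of affine functions, hence concave. Integrating over the cell gives
$$\int g(m+t(y-m))\ge t\int g+(1-t)M_0\,g(m),\qquad M_0\,g(m)\ge\int g .\tag{3.5}$$

### 3.2 Proof of Theorem 1

Suppose (3.1) fails with probability bounded away from zero along a subsequence. By Lemma 3 and a diagonal argument, we can choose one failing sample for each $N$ in a further subsequence so that (i)–(iii) hold eventually, for every $K$ and all rational $\delta,\eta$. The rest of the proof is deterministic, and we pass to subsequences freely. We obtain a contradiction by proving (3.1) in each of four cases, according to the behaviour of $\tau$.

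By (i) with $K=1$, an interval of fixed large length $L$ near $x$ has mass $L\{f(x)+O(L^{-1/2})\}$. With (3.3), this shows that all Voronoi regions have length at most $C(1+\tau^{1/3})$.

We also use the following calculation. If two adjacent regions carry constant density $a$, their means are their midpoints. Since the common boundary bisects the means, the regions have the same length $h$. Then $M=2ah$ and $W^*=2ah^3/3$, so
$$\Phi=a.\tag{3.6}$$

**Case 1: $\tau\to\infty$.** A region of length $h$ has mass at most $C(h+1)$, and its mean is within $2h$ of another mean. By (3.4), $h\ge c\tau^{1/3}$. All lengths are thus comparable and tend to infinity, while on the original scale they are $O(1/k_N)\to0$. After rescaling, the mass in any two adjacent regions is asymptotically uniform. By (3.6), the level of an edge at $x$ is $f(x)+o(1)$, uniformly in $x$. An edge near $z$ gives (3.1).

In the remaining cases the regions have bounded length. Valley edges therefore exist, and we may assume $\Lambda_N<\infty$. Let the edge attaining $\Lambda_N$ be located at $\xi_N$. We may assume that $f(\xi_N)\to a$, where $a>\alpha$.

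**Case 2: $\tau$ has a positive finite limit,** also written $\tau$. By (3.4), the cell masses and the spacings between means are bounded above and away from zero.

Call a set of centres with such spacings a *ground state* of a measure if every finite run of its cells has minimum energy for the mass in that run. Whenever pictures converge vaguely to a measure without atoms, their means converge along a subsequence to a ground state of that measure, and the levels converge too. Moreover, by (ii), Jensen's inequality and a diagonal argument,
$$\text{any density }\psi\text{ on the line with }\textstyle\int H_\alpha(\psi)<1\text{ is a vague limit of pictures at points }z_N\to z.\tag{3.7}$$

Taking $\psi=\alpha$ and using (3.6), we find valley edges with levels tending to $\alpha$. If $\xi_N$ stays within a bounded picture distance of an endpoint, then (iii) and (3.6) give $\Lambda_N\to a$, and we are done.

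Otherwise the pictures at $\xi_N$ converge to a measure on the whole line. By (i), its cost at density $a$ is at most one on every grid. Refining the grid and using the superlinear growth of $H_a$ shows that it has a density $\phi_0$ with $\int H_a(\phi_0)\le1$.

Put $s=(a/\alpha)^{1/3}>1$ and $\phi(y)=s^{-3}\phi_0(y/s)$. This stretching preserves energies, multiplies levels by $s^{-3}$, and gives $\int H_\alpha(\phi)\le s^{-2}<1$. Hence $\phi$ has a ground state $Z$ with consecutive centres $m_1<m_2<m_3<m_4$, whose middle edge has level
$$s^{-3}\lim\Lambda_N<\lim\Lambda_N.$$
By (3.7), $\phi$ occurs in the valley. However, the partition there might follow a different ground state. A small perturbation will prevent this.

*The perturbation.* Contract the four cells by a factor $t$, and add mass $\kappa$ uniformly on each interval $[m_i-\delta,m_i+\delta]$. Choose $t<1$ close to one, then $\delta$ small relative to $1-t$, and then $\kappa>0$ small. The resulting density $\tilde\phi$ still has $\int H_\alpha(\tilde\phi)<1$, and its two perturbed middle cells still have $\Phi<\lim\Lambda_N$. Let $\tilde Z$ be a ground state of $\tilde\phi$ obtained from the valley through (3.7). It remains to show that these two cells are cells of $\tilde Z$.

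*Comparison of the ground states.* We claim that
$$\int\{\operatorname{dist}(y,\tilde Z)^2-\operatorname{dist}(y,Z)^2\}(\tilde\phi-\phi)\,dy\le0 .\tag{3.8}$$
For constant density $\alpha$ on an interval of length $L$, the minimum energy is
$$\min_{j\ge1}\Big(j\tau+\frac{\alpha L^3}{12j^2}\Big)=eL+o(1)\quad(L\to\infty),\qquad e=\min_{h>0}\Big(\frac\tau h+\frac{\alpha h^2}{12}\Big).$$
Since $\int H_\alpha(\phi)$ is finite, $\int|\phi-\alpha|$ tends to zero over intervals of bounded length that move to infinity. Given $\eta>0$, we can thus choose a large $L$ so that every sufficiently distant interval, of length between $L$ and $4L$, has minimum energy within $\eta$ of $e$ times its length. On such intervals $\phi=\tilde\phi$.

Choose large intervals $J_1\subset J_2\subset J_3$ containing the four cells. The endpoints of $J_1$ and $J_3$ are to be cell boundaries of $Z$, and those of $J_2$ cell boundaries of $\tilde Z$. Successive endpoints on each side are to be between $L$ and $2L$ apart. Let $E_\phi(Z,J)$ denote the energy on $J$ minus $e|J|$. The ground state property gives
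$$E_\phi(Z,J_1)-2\eta\le E_\phi(Z,J_3)\le E_\phi(\tilde Z,J_2)+2\eta,$$
$$E_{\tilde\phi}(\tilde Z,J_2)\le E_{\tilde\phi}(Z,J_1)+2\eta .$$
Adding these bounds the left side of (3.8) by $6\eta$, which proves the claim.

*Identification of the cells.* By (3.5), the contractions contribute a nonnegative amount to (3.8). The added mass therefore contributes at most zero. So the averages of $\operatorname{dist}(\cdot,\tilde Z)^2$ over the four small intervals sum to at most $4\delta^2$. Each $m_i$ is thus within $3\delta$ of some $\tilde m_i\in\tilde Z$.

Let $Y$ be the set of other points of $\tilde Z$ between $\tilde m_1$ and $\tilde m_4$, and put
$$F(y)=\operatorname{dist}(y,Z)^2-\operatorname{dist}(y,Z\cup Y)^2\ge0.$$
As $Z$ is a ground state, $\int F\phi\le\tau|Y|$. On each cell of $Z$, the function $F$ is convex and vanishes at the centre. Its integral against $\tilde\phi$ over the four cells is therefore at most $t\tau|Y|+4\kappa\delta^2$.

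Since $|\tilde m_i-m_i|\le3\delta$, deleting $Y$ from $\tilde Z$ increases the squared error by at most $t\tau|Y|+C\delta$, with $C$ independent of $t,\delta,\kappa$ and $Y$. It saves $\tau|Y|$ in penalty. When $C\delta<(1-t)\tau$, it follows that $Y$ is empty.

The $\tilde m_i$ are thus consecutive. Their midpoints lie within $3\delta$ of the old boundaries, and hence inside the empty gaps left by the contraction. The two middle cells are as required, and (3.1) follows.

**Case 3: $\tau\to0$ and $\tau\ell\ge c$.** Cells may now hold only a bounded number of observations, so we cannot perturb their masses. We use the following claim.

*Claim.* Let $m_1<m_2<m_3<m_4$, depending on $N$, satisfy $\limsup(m_4-m_1)<1/\alpha$. Let $S_2,S_3$ be collections of points of mass $1/\ell$ each, with repetitions allowed. Suppose they have means $m_2,m_3$ and masses $M_2,M_3=O(\tau)$, and lie in the Voronoi regions of their means among the four $m_i$. Suppose also that $Y=\{m_2,m_3\}$ minimizes
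$$E(Y)=\int_{S_2\cup S_3}\operatorname{dist}(y,Y\cup\{m_1,m_4\})^2+\tau|Y| .$$
Then, for large $N$, some valley edge has level below $\Phi(S_2,S_3)$.

*Proof of the claim.* As in (3.4), the spacings of the $m_i$ are bounded below, and $M_2,M_3\ge c\tau$.

First shift $S_3,m_3,m_4$ to the right by a small fixed $\varepsilon$. The hypotheses persist. Indeed, the map collapsing the inserted interval does not increase distances, so it sends any competitor to a competitor of no greater energy for the old configuration. The quantity $W^*/M$ is bounded and increases by at least $\varepsilon^2/4$. Thus $\Phi$ falls by a fixed factor, and it suffices to reproduce the new level with arbitrarily small relative error.

For any $Y$, write $E(Y)-E(\{m_2,m_3\})=D+\Delta$, where $\Delta=\tau(|Y|-2)$. Put
$$\Gamma=\sum_{i=2,3}M_i\operatorname{dist}(m_i,Y\cup\{m_1,m_4\})^2 .$$
By (3.5) and minimality, $\Gamma\ge D\ge-\Delta$.

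Contract $S_2$ and $S_3$ by $t$, and then dilate the whole configuration by $s$, where $s^2=1+\kappa$, $s^2t=1-\kappa$, and $\kappa$ is small and fixed. By (3.5), the excess energy of $sY$ in this new configuration is at least
$$(1-\kappa)D+2\kappa\Gamma+\Delta\ \ge\ \kappa(\Delta+2\Gamma)\ \ge\ \kappa\max(|\Delta|,\Gamma).\tag{3.9}$$

Cover $[sm_1,sm_4]$ by bins of small length $\delta$. Assign $\lfloor\alpha\delta\ell\rfloor$ observations to each of the two end bins, and give the other bins the counts of the new configuration. Since $H_\alpha\le\alpha$ on $[0,\alpha]$, the cost is at most $\alpha$ times the total length. This is bounded away from one from below. By (ii), these exact counts occur near $z$. The sample there contains a copy of the configuration, with each point displaced by at most $\delta$.

By (3.3), each end bin has a mean within $\delta$ of it, for otherwise its mass would be at most $2\tau/\delta^2\to0$. So the means serving the innermost observations of the end bins are within $3\delta$ of $sm_1$ and $sm_4$.

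Let $sY$ be the set of means strictly between these two. They serve only points of the copy, and replacing them by $\{sm_2,sm_3\}$ cannot lower (3.2). The copy has mass $O(\tau)$ and bounded extent, so the excess energy in (3.9) is at most $C\delta\tau$. For small $\delta$ it follows that $|Y|=2$, and that its points lie within $C(\delta/\kappa)^{1/2}$ of $m_2$ and $m_3$.

For still smaller $\delta$, the Voronoi boundaries fall in the gaps left by the contraction. The two cells are then exactly the copies of $S_2$ and $S_3$. Their level differs from that of the shifted configuration by a factor $1+O(\kappa+\delta)$. This proves the claim.

Apply the claim first to four points with spacing $u=1/(4\alpha)$, placing $\lceil8\tau\ell/u^2\rceil$ coincident points at each of $m_2$ and $m_3$. The minimality hypothesis holds: if $|Y|\le1$, one of these two groups is at distance at least $u/2$ from every centre, and contributes at least $2\tau$. We obtain a valley edge of level $O(\tau)$. So we may assume $\Lambda_N=O(\tau)$.

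Now let $S_2,S_3$ be the two cells at $\xi_N$. Their regions have bounded length, so their total mass is at most $C\Lambda_N=O(\tau)$. By (3.4), the distance between their means is bounded below. This gives an interval of fixed length and vanishing mass. By (iii), its distance from the ends of the support tends to infinity, so neighbouring means $m_1$ and $m_4$ exist.

By (3.3), the mass of $[m_1,m_4]$ outside fixed neighbourhoods of the four means tends to zero. Part (i) then gives
$$\limsup(m_4-m_1)\le1/a<1/\alpha .$$
The minimality hypothesis follows from (3.2). The claim yields (3.1).

**Case 4: $\tau\ell\to0$.** By (3.3), every observation is within $(\tau\ell)^{1/2}=o(1)$ of its mean. The interval between the two means at $\xi_N$ is therefore empty, apart from vanishing end pieces. By (i), its length is at most $1/a+o(1)$. Since the two cells have mass at least $2/\ell$,
$$\ell\Lambda_N\ge2a/\sqrt3-o(1).$$

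Fix $u$ with $1/a<u<1/\alpha$. By (ii), near $z$ there are two consecutive observations at least $u$ apart, flanked by empty intervals of fixed small length. Each of them must form a cell by itself. Their level is at most $2/(\sqrt3\,u\ell)$, which is eventually below $\Lambda_N$.

Every sequence of penalties has a subsequence in one of the four cases. The theorem is proved. ∎

## 4. INCONSISTENCY OF HYBRID CLUSTERING IN HIGHER DIMENSIONS

For $p\ge2$ and $0<\theta<1$, let
$$\Omega=\{(u,w)\in R\times R^{p-1}:0\le u\le1,\ |w|\le\theta u\},\qquad f(u,w)\propto1+(2u-1)^2 .$$
In the plane, $\Omega$ is a triangle. The sets $A=\Omega\cap\{u\le\frac14\}$ and $B=\Omega\cap\{u\ge\frac34\}$ are the two components of $\{f\ge\frac54f_-\}$.

**Theorem 2:** For each $p\ge2$ there is $\theta>0$ with the following property. If $k_N\to\infty$ and $k_N=o(N/\log N)$, then with high probability Wong's algorithm fails to separate $A$ and $B$ for every stable partition, and in particular for every optimal partition.

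**Proof:** Here $f_+/f_-=2$, so the constant $C_0$ of Lemma 1 does not depend on $\theta$.

Let cells $i,j$ be joined, and put $d=|\bar x_i-\bar x_j|$. Since $x_{ij}\in V_i\cap V_j$, we have $d_i\le d\le2R_i\le C_0d_i$, and likewise for $j$. Hence $WSS^*_{ij}$ is comparable to $(n_i+n_j)d^2$. Also $V_i\cup V_j$ contains $B(\bar x_i,d_i/3)\cap\Omega$ and lies in $B(x_{ij},C_0d)$. By (2.2) and (2.3), $n_i+n_j$ is comparable to $Nf_-v(x_{ij},d)$. Therefore
$$c_1f_-\frac{v(x_{ij},d)}{d^p}\le f_N(i,j)\le C_1f_-\frac{v(x_{ij},d)}{d^p}.\tag{4.1}$$
The numbered constants in this proof depend only on $p$.

If $V_i$ contains the vertex $0$, then $|x_{ij}|\le2R_i\le C_0d$. So $v(x_{ij},d)\le v(0,(C_0+1)d)$, and every edge at this cell has level at most $C_2\theta^{p-1}f_-$. On the other hand, an edge with $B(x_{ij},d)\subset\Omega$ has level at least $c_2f_-$. Fix $\theta$ so that $C_2\theta^{p-1}<c_2$.

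We next construct a chain of edges of the second kind from $A$ to $B$. The regions meeting the segment $[\frac18,\frac78]\times\{0\}$ provide a sequence of means, with successive members at most $2R$ apart. If a successive pair $\bar x_i,\bar x_j$ is not joined, another mean $\bar x_l$ lies in the closed ball having that pair as a diameter. Then
$$|\bar x_i-\bar x_l|^2+|\bar x_l-\bar x_j|^2\le|\bar x_i-\bar x_j|^2 .$$
Insert $\bar x_l$ between them and repeat. The sum of squared steps does not increase, and every step has length at least $cR$. So each original pair receives only a bounded number of insertions. The final chain stays within $CR=o(1)$ of the segment, which lies in the interior of $\Omega$. All its edges thus have level at least $c_2f_-$.

For large $N$, the vertex cell and the first cell of the chain are distinct and lie in $A$, while the last cell lies in $B$. A member of $T_N$ containing all observations in $A$ must use an edge at the vertex cell. It is therefore a component at a level below $c_2f_-$. It contains the whole chain, and with it an observation in $B$. ∎

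The proof also shows that no choice of normalizing constant makes (2.5) uniformly consistent for this density.

## 5. CONSISTENCY OF THE MODIFIED ALGORITHM IN EVERY DIMENSION

Call two high density clusters $A,B$ *$\varepsilon$-separated* if they lie in different components of $\{f\ge\lambda-\varepsilon\}$, where $\lambda=\min_{A\cup B}f$. Disjoint clusters lie in different components of $\{f\ge\lambda\}$. Since a decreasing intersection of compact connected sets is connected, they are $\varepsilon$-separated for some $\varepsilon>0$.

**Theorem 3:** Let $f$ be continuous and positive on a compact convex set in $R^p$, and let $k_N=o(N/\log N)$.

(a) For any locally optimal partitions with $WSS/N\to0$ in probability, the modified algorithm is set-consistent.

(b) If $k_N\to\infty$ and the partitions are stable, then with high probability it separates simultaneously all $\varepsilon_N$-separated pairs, where
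$$\varepsilon_N=C\{\omega(k_N^{-1/p})+(k_N\log N/N)^{1/2}\}.$$

**Proof:** By Lemma 1, the hypothesis of (a) holds in case (b). The cells that are not large hold at most $(kN\log N)^{1/2}=o(N)$ observations. By (2.3), every ball of fixed radius centred in $\Omega$ therefore contains a member of a large cell, with high probability. Together with $R\to0$, this gives $r\to0$ in probability.

Every point of $\Omega$ is within $\gamma$ of an observation, so $r+\gamma\ge R\ge ck^{-1/p}$. In particular $2\gamma\le r$ for large $N$. Let $\zeta$ be the maximum of $|\hat f_j-f(\bar x_j)|$ over the large cells. By Lemma 2, $\zeta\to0$ in probability.

The remainder follows the usual connectedness and separation argument (Chaudhuri et al. 2014). Put $\lambda'=\lambda-\omega(2r)-\zeta$. As $A$ is connected, the observations within $\gamma$ of $A$ can be chained by steps of length at most $2\gamma$. The means of their large cells are then chained by steps of length at most $2r+2\gamma\le3r$. These means lie within $2r$ of $A$, so their estimates are at least $\lambda'$. All these cells belong to one component at level $\lambda'$, and the same holds for $B$.

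If the two components coincided, there would be a polygonal path in $\Omega$ from $A$ to $B$, each point of which is within $2r$ of a mean with estimate at least $\lambda'$. On this path $f\ge\lambda-2\omega(2r)-2\zeta$. Hence every pair that is $\{2\omega(2r)+2\zeta\}$-separated is separated by $T_N$. This proves (a).

For stable partitions, Lemma 1 shows that all cells are large, with $n_j\ge cN/k$ and $r\le R\le Ck^{-1/p}$. Since $\omega$ is subadditive on a convex domain, Lemma 2 gives (b). ∎

The hypothesis of (a) holds for ordinary k-means transfers started from $k_N\to\infty$ randomly chosen observations. The seeds become dense in $\Omega$, and transfers only reduce $WSS$.

If $f$ is Hölder continuous of order $\beta\le1$, taking $k_N$ of order $(N/\log N)^{p/(2\beta+p)}$ in (b) gives
$$\varepsilon_N=O\{(\log N/N)^{\beta/(2\beta+p)}\}.$$
This is the separation rate that Wang, Lu and Rinaldo (2019) show to be minimax over Hölder classes.

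The failure in Theorem 2 arises at a sharp corner of the support. Whether Wong's unmodified algorithm is consistent on a disc or a square is not decided here.
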